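\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Monotone dynamics and dominated strategies:\\ a simpler proof of the survival results}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let growth rates be a Lipschitz function $f$ of payoffs. Dominated pure strategies are always eliminated if and only if $f$ is strictly increasing and convex (Hofbauer and Weibull, 1996), and mixed strategies dominated by pure ones if and only if $f$ is strictly increasing and concave (Viossat, 2011). We prove the survival half of both results at once, with no estimates, by choosing one payoff so that every interior solution is periodic. We also give a self-contained proof for continuous-time single-population dynamics, which does not require $f$ to be differentiable.
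\end{abstract}

\section{Introduction}

Which selection dynamics drive strictly dominated strategies to extinction? The replicator dynamics does (Akin, 1980), and wider classes do so for some or all kinds of domination (Nachbar, 1990; Samuelson and Zhang, 1992; Cabrales and Sobel, 1992; Hofbauer and Weibull, 1996; see Viossat, 2015, for a survey). The main result of Viossat (2011) gathers these elimination theorems, adds one for concave monotonic dynamics, and shows that all are sharp among payoff functional dynamics.

Elimination takes a few lines, and we keep the classical argument. The work lies in sharpness. The simplest proof that we know of, Viossat's, makes a dominated strategy outgrow its rivals against an opponent who switches rarely between two actions. This requires a payoff margin, a bound on the losses during the switches, a period long enough to absorb them, and an analysis of the limit, which differs in the convex and concave cases. We instead make all strategies grow by exactly the same factor over a period, and these four steps disappear. We then treat single-population dynamics without appealing to stability theorems for heteroclinic cycles.

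Section \ref{sec:framework} fixes the notation. The main results are proved in section \ref{sec:res}, and in section \ref{sec:discr} for discrete time. Section \ref{sec:single} is devoted to single-population dynamics, and section \ref{sec:disc} compares the proofs with earlier ones.

\section{Framework and classes of dynamics}
\label{sec:framework}

We work in the setting of Viossat (2011). A population has pure strategies $1,\dots,N$, whose frequencies form a point $\bx(t)$ of the simplex $S_N$. It faces an opponent whose behaviour is a locally Lipschitz path $\by(t)$ in a compact set $S_{opp}$. Strategy $i$ earns $U_i(\by)$, with $U_i$ continuous, and a mixed strategy $\bp\in S_N$ earns $U_{\bp}=\sum_i p_iU_i$. Pure strategies count as mixed strategies. ``Increasing'' always means strictly increasing.

\medskip
\textbf{Dynamics.} Given locally Lipschitz growth rates $g_i(\bx,\by)$, frequencies obey
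\begin{equation}
\label{eq:dyn}
\dot x_i=x_i\Big[g_i-\sum_j x_jg_j\Big].
\end{equation}
The dynamics is \emph{payoff functional} if $g_i=f(U_i(\by))$ for a Lipschitz function $f:\R\to\R$. Write $g_{\bp}=\sum_i p_ig_i$ and $\bx^{\bp}=\prod_i x_i^{p_i}$. Taking logarithmic derivatives shows that, along an interior solution,
\begin{equation}
\label{eq:ratio}
\frac{\bx^{\bq}(t)}{\bx^{\bp}(t)}=\frac{\bx^{\bq}(t_0)}{\bx^{\bp}(t_0)}\,\exp\int_{t_0}^t (g_{\bq}-g_{\bp}).
\end{equation}

\textbf{Domination and elimination.} We say that $\bp$ \emph{dominates} $\bq$ if $U_{\bp}>U_{\bq}$ everywhere on $S_{opp}$. Along a solution, $\bq$ is \emph{eliminated} if $\bx^{\bq}(t)\to0$, and \emph{survives} otherwise. A dynamics \emph{always eliminates} a kind of dominated strategy if it does so in every game, for every behaviour of the opponent and every interior initial condition.

\medskip
\textbf{Classes of dynamics.} Consider the requirement that, for all $(\bx,\by)$,
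\begin{equation}
\label{eq:mon}
U_{\bp}(\by)>U_{\bq}(\by)\ \Rightarrow\ g_{\bp}(\bx,\by)>g_{\bq}(\bx,\by).
\end{equation}
A dynamics is \emph{aggregate monotonic} if it satisfies (\ref{eq:mon}) for all pairs $(\bp,\bq)$, \emph{convex monotonic} if it does for all pairs with $\bq$ pure, \emph{concave monotonic} for all pairs with $\bp$ pure, and \emph{monotonic} for all pairs of pure strategies.

\section{Intuition and main results}
\label{sec:res}

\textbf{Intuition.} Take two risky strategies whose payoffs oscillate in opposite directions around $m$, so that their even mixture earns $m$ for sure. Add a safe strategy which earns their certainty equivalent $c$, computed with $f$. Selection is then neutral between the three strategies, and none is lost. Yet as soon as $c\neq m$, the safe strategy dominates the mixture or is dominated by it.

\begin{proposition}
\label{prop:elim}
Let $\bp$ dominate $\bq$. Then $\bq$ is eliminated along all interior solutions of (\ref{eq:dyn}) in each of the following cases: the dynamics is aggregate monotonic; it is convex monotonic and $\bq$ is pure; it is concave monotonic and $\bp$ is pure; it is monotonic and both are pure.
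\end{proposition}

\begin{proposition}
\label{prop:surv}
A payoff functional dynamics always eliminates
\begin{enumerate}
\item[(i)] pure strategies dominated by pure ones iff $f$ is increasing;
\item[(ii)] pure strategies dominated by mixed ones iff $f$ is increasing and convex;
\item[(iii)] mixed strategies dominated by pure ones iff $f$ is increasing and concave;
\item[(iv)] mixed strategies dominated by mixed ones iff $f$ is increasing and affine.
\end{enumerate}
Moreover, if $f$ is increasing but not convex (resp.\ not concave), there is a $3\times2$ game with a domination of kind (ii) (resp.\ (iii)), and a behaviour of the opponent, for which every interior solution is periodic.
\end{proposition}

Apart from the periodicity, these are propositions 1 and 2 of Viossat (2011).\footnote{The four cases of proposition \ref{prop:elim} go back, in order, to Samuelson and Zhang (1992), Hofbauer and Weibull (1996), Viossat (2011) and Nachbar (1990). Equivalence (ii) is Hofbauer and Weibull's.} To handle both kinds of curvature together, we put $\sigma=-1$ when dealing with a nonconvex $f$, and $\sigma=+1$ when dealing with a nonconcave $f$. Either way, $\sigma f$ is not concave. We use this only through the following standard fact.

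\begin{lemma}
\label{lem:line}
Let $f$ be continuous and increasing on an interval, with $\sigma f$ not concave. There are $k>0$, $\delta>0$ and a subinterval $[m-\delta,m+\delta]$ such that
\begin{equation}
\label{eq:line}
\sigma\,[f(m+h)-f(m)-kh]\geq0\quad\text{for }|h|\leq\delta,\quad\text{strictly if }h<0.
\end{equation}
\end{lemma}

\begin{proof}
Some chord $\ell$ of $f$, over an interval $[a,b]$, is such that $\sigma(f-\ell)$ takes a negative value in $[a,b]$. This function vanishes at $a$ and $b$, so its smallest minimizer $m$ lies in $(a,b)$. Let $k$ be the slope of $\ell$ and $\delta=\min(m-a,b-m)$.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:elim}]
By (\ref{eq:mon}) and compactness, $g_{\bp}-g_{\bq}\geq\varepsilon$ on $S_N\times S_{opp}$ for some $\varepsilon>0$. As $\bx^{\bp}\leq1$, (\ref{eq:ratio}) gives $\bx^{\bq}(t)=O(e^{-\varepsilon t})$.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:surv}]
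Let $f$ be increasing and $U_{\bp}>U_{\bq}$. In the chain $g_{\bp}\geq f(U_{\bp})>f(U_{\bq})\geq g_{\bq}$, the first inequality holds if $\bp$ is pure or $f$ is convex, and the last if $\bq$ is pure or $f$ is concave. By proposition \ref{prop:elim}, the four conditions are therefore sufficient.

If $f$ is not increasing, take two strategies with constant payoffs $a<b$ such that $f(a)\geq f(b)$. The frequency of the dominated one never decreases, so all four elimination properties fail.

It remains to prove the last assertion, since nothing is eliminated along an interior periodic solution, and a nonaffine function is nonconvex or nonconcave. With $m$ and $\delta$ as in lemma \ref{lem:line}, consider the game
\begin{equation}
\label{eq:game}
\begin{array}{c|cc}
 & L & R\\ \hline
T & m+\delta & m-\delta\\
M & c & c\\
B & m-\delta & m+\delta
\end{array}
\qquad\text{where}\qquad
f(c)=\frac1{2\delta}\int_{-\delta}^{\delta}f(m+h)\,dh.
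\end{equation}
Such a $c$ exists by the mean value theorem. Integrating (\ref{eq:line}) gives $\sigma f(c)>\sigma f(m)$, hence $\sigma(c-m)>0$. So $M$ is dominated by $(1/2,0,1/2)$ if $\sigma=-1$, and dominates it if $\sigma=+1$.

Let the opponent move back and forth between $L$ and $R$ at constant speed, taking one unit of time each way. The payoffs of $T$ and $B$ then sweep $[m-\delta,m+\delta]$ at constant speed, so $\int_t^{t+2}g_i=2f(c)$ for all $t$ and all three strategies $i$. By (\ref{eq:ratio}), every ratio $x_i/x_j$ has period $2$, and hence so does $\bx$.
\end{proof}

The examples also serve for the wider class of Hofbauer and Weibull (1996), in which $g_i=\lambda(\bx,\by)f(U_i(\by))$ with $\lambda$ positive and continuous. The one with constant payoffs needs no change. For (\ref{eq:game}), take a periodic pair $(\bx(\cdot),\by(\cdot))$ as above and solve $\dot\theta=\lambda(\bx(\theta),\by(\theta))$ with $\theta(0)=0$. Then $\bx(\theta(t))$ solves the new dynamics against $\by(\theta(t))$, and it stays on the same closed interior curve.

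\section{Discrete-time dynamics}
\label{sec:discr}

Given a constant $C$ such that $C+g_i>0$ for all $i$, let
\begin{equation}
\label{eq:discr}
x_i(n+1)=x_i(n)\,\frac{C+g_i}{C+\sum_j x_j(n)g_j},
\end{equation}
with growth rates evaluated at $(\bx(n),\by(n))$. Identity (\ref{eq:ratio}) persists, with a sum for the integral and $\ln(C+g_i)$ for $g_i$. Thus proposition \ref{prop:elim} holds when the classes are defined from $\ln(C+g_i)$, an observation which goes back to Cabrales and Sobel (1992). We also recover proposition 3 of Viossat (2011).

\begin{proposition}
\label{prop:discr}
Let $g_i=f(U_i(\by))$ in (\ref{eq:discr}), and consider games with payoffs in an interval $J$ on which $C+f>0$. Then equivalences (i)--(iv) hold with $f$ replaced by the function $\psi=\ln(C+f)$ on $J$.
\end{proposition}

\begin{proof}
Repeat the proof of proposition \ref{prop:surv} with $\psi$ for $f$, now defining $c$ by $2\psi(c)=\psi(m-\delta)+\psi(m+\delta)$ and letting the opponent alternate between $L$ and $R$. Adding the cases $h=\pm\delta$ of (\ref{eq:line}) gives $\sigma(c-m)>0$. Over two steps the terms $\psi(U_i)$ add up to $2\psi(c)$ for each $i$, so $\bx(n+2)=\bx(n)$.
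\end{proof}

\section{Survival in single-population dynamics}
\label{sec:single}

We return to continuous time and give up control of the opponent: the game is symmetric and $\by(t)=\bx(t)$. The example with constant payoffs still applies when $f$ is not increasing. The next result therefore shows that (i)--(iv) remain true for single-population dynamics.

\begin{proposition}
\label{prop:single}
Consider a single-population payoff functional dynamics, with $f$ Lipschitz and increasing, and let $\bp=(1/3,1/3,1/3,0)$.
\begin{enumerate}
\item[(a)] If $f$ is not convex, there is a symmetric $4\times4$ game in which $\bp$ dominates strategy $4$, but $\liminf x_4(t)>0$ for a nonempty open set of interior initial conditions.
\item[(b)] If $f$ is not concave, there is a symmetric $4\times4$ game in which strategy $4$ dominates $\bp$, but $\liminf x_1(t)x_2(t)x_3(t)>0$ for a nonempty open set of interior initial conditions.
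\end{enumerate}
\end{proposition}

Part (a) is due to Hofbauer and Weibull (1996), and is stated in Viossat (2011) for $f$ of class $C^1$. Viossat (2011) proves (b) for $f$ differentiable, with positive derivative, and strictly convex on some interval.\footnote{A speed factor $\lambda$ as above does not change the orbits of a single-population dynamics, so proposition \ref{prop:single} covers the wider class too.} As in those papers, we add a fourth strategy to a Rock-Paper-Scissors game.

\subsection{A common game}

Replace $f$ by $u\mapsto f(m+\delta u/2)-f(m)$, which amounts to an increasing affine change of payoffs. After rescaling $k$, lemma \ref{lem:line} gives
\begin{equation}
\label{eq:norm}
f(0)=0,\qquad \sigma f(u)\geq\sigma ku\ \text{ on }[-2,2],\qquad \alpha:=\sigma[f(1)+f(-1)]>0.
\end{equation}
From now on, indices $i$ range over $\{1,2,3\}$, modulo $3$. Let $s=x_1+x_2+x_3$ and
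\[
U_i=x_{i-1}-x_{i+1}+\sigma\eta\,(x_i-s/3),\qquad U_4=\sigma(\varepsilon+\gamma x_4),
\]
with $0<\eta\leq1$, $\varepsilon>0$ and $\gamma\geq0$ to be chosen. These functions are affine on $S_4$, so they define a $4\times4$ game. We have $|U_i|\leq2$ and $U_1+U_2+U_3=0$. In particular $U_{\bp}=0$, and the domination is the required one.

Let $z_i=x_i/s$ and $\varphi=\sum_i z_if(U_i)$. In the interior, the dynamics reads
\begin{equation}
\label{eq:split}
\dot z_i=z_i[f(U_i)-\varphi],\qquad \frac{d}{dt}\ln\frac{x_4}{1-x_4}=f(U_4)-\varphi.
\end{equation}
Put $r=\sum_i(z_i-1/3)^2$. Since $\sum_i z_iU_i=\sigma\eta sr$, (\ref{eq:norm}) yields
\begin{equation}
\label{eq:mean}
\sigma\varphi\geq k\eta\,sr.
\end{equation}
This inequality will control $x_4$. To control $\bz$ we use $P=z_1z_2z_3$, for which
\begin{equation}
\label{eq:P}
\dot P/P=\sum_i(1-3z_i)f(U_i).
\end{equation}
In particular $|\dot P/P|\leq D$ for some constant $D$. The next lemma says that the boundary $P=0$ attracts if $\sigma=-1$ and repels if $\sigma=+1$.\footnote{Integrating (\ref{eq:P}) along the boundary is the idea of average Lyapunov functions (see Hofbauer and Sigmund, 1998). No result of that theory is needed here.}

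\begin{lemma}
\label{lem:boundary}
There are $\tau>0$ and $\kappa\in(0,1/2)$, depending only on $f$ and $\sigma$, with the following property. If $\eta\leq\kappa$, and an interior solution satisfies $P(t)\leq\kappa$ and $x_4\leq\kappa$ on $[t,t+\tau]$, then $\sigma[\ln P(t+\tau)-\ln P(t)]\geq1$.
\end{lemma}

\begin{proof}
First replace $U_i$ by $z_{i-1}-z_{i+1}$ in the equation for $\bz$, and let $G(\bz)$ be the corresponding right-hand side of (\ref{eq:P}). On the edge $z_3=0$, this reference system is
\[
\dot z_2=z_1z_2\,[f(z_1)-f(-z_2)],
\]
and the bracket has a positive minimum. The function $\sigma G$ is Lipschitz and equals $\alpha$ at both ends of the edge. Hence, on the edge, $|\sigma G-\alpha|\leq K_0z_1z_2\leq K\dot z_2$ for some constants $K_0$ and $K$. The other edges are alike. Thus, with $\tau=(K+2)/\alpha$, every boundary solution of the reference system satisfies $\int_0^\tau\sigma G\geq\alpha\tau-K=2$.

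Under the assumptions of the lemma, some $z_i(t)$ is at most $\kappa^{1/3}$, and $|U_i-(z_{i-1}-z_{i+1})|\leq x_4+\eta\leq2\kappa$ on $[t,t+\tau]$. By Gronwall's inequality, $\bz$ stays on this interval within $O(\kappa^{1/3})$ of a boundary solution of the reference system, with a constant depending only on $f$ and $\tau$. So the integral of (\ref{eq:P}) differs from that of $G$ by $O(\kappa^{1/3})$, which is at most $1$ for small $\kappa$.
\end{proof}

We fix $\eta=\kappa$.

\subsection{Hofbauer and Weibull's result}

\begin{proof}[Proof of proposition \ref{prop:single}(a)]
Here $\sigma=-1$. Take $\gamma=2/\kappa$, and $\varepsilon$ so small that $f(-2\varepsilon)>-k\eta/14$. Start from any interior point with $x_4<\kappa$ and $P<\kappa$.

When $x_4=\kappa$ we have $U_4<-2\leq U_i$, so $\dot x_4<0$. Hence $x_4<\kappa$ forever. By lemma \ref{lem:boundary} and induction, $P(n\tau)\leq\kappa e^{-n}$, and since $|\dot P/P|\leq D$, it follows that $P(t)\to0$.

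Now $r\geq1/6$ wherever $P=0$, so $r\geq1/7$ from some time $t_0$ on. As $s\geq1/2$, (\ref{eq:mean}) then gives $\varphi\leq-k\eta/14<f(-2\varepsilon)$. If also $x_4\leq\varepsilon/\gamma$, then $U_4\geq-2\varepsilon$, and $\dot x_4>0$ by (\ref{eq:split}). Thus $x_4(t)\geq\min(x_4(t_0),\varepsilon/\gamma)$ for $t\geq t_0$.
\end{proof}

\subsection{The dual result}

This time solutions must also be kept away from the line $x_1=x_2=x_3$, on which strategy $4$ gains. For this we use\footnote{Sums of this type are familiar Lyapunov functions for other dynamics (Brown and von Neumann, 1950; Hofbauer and Sandholm, 2009). The plan of trapping solutions in a region where $x_4$ decreases is Viossat's (2011).}
\[
W=\sum_i F(U_i),\qquad F(u)=\int_0^u f.
\]
Since $F(u)>0$ for $u\neq0$, the function $W$ is nonnegative and vanishes only if $U_1=U_2=U_3=0$. For $s>0$ this is equivalent to $r=0$, because $\sum_i z_iU_i=\sigma\eta sr$.

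\medskip
\begin{proof}[Proof of proposition \ref{prop:single}(b)]
Here $\sigma=+1$, and we take $\gamma=0$. The quadratic form
\[
Q_{\bz}(\bv)=\sum_i\big[\eta z_iv_i^2+(z_i-z_{i+1})v_iv_{i+1}\big]
\]
is positive definite for $\bz$ near $(1/3,1/3,1/3)$. By compactness, we may fix $\rho$ with $0<\rho<W(1,0,0,0)$ such that $Q_{\bz}$ is positive definite whenever $s\geq1/2$ and $W\leq\rho$. The compact set
\[
X=\{\bx\in S_4:\ s\geq1/2,\ W\geq\rho\}
\]
has nonempty interior, and $\varphi>0$ on $X$ by (\ref{eq:mean}). Neither $X$ nor $\varphi$ depends on $\varepsilon$, so we may choose $\varepsilon$ with $f(\varepsilon)<\min_X\varphi$.

We claim that interior solutions cannot leave $X$. By (\ref{eq:split}), they satisfy $\dot s>0$ in $X$, so it suffices to check that $\dot W>0$ at points of $X$ where $W=\rho$. Let $v_i=f(U_i)-\varphi$. Then $\dot x_i=x_iv_i+(\dot s/s)x_i$ and $\sum_i x_iv_i=0$, whence
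\[
\dot U_i=\xi_i+(\dot s/s)U_i,\qquad\text{where }\ \xi_i=x_{i-1}v_{i-1}-x_{i+1}v_{i+1}+\eta x_iv_i.
\]
Using $U_if(U_i)\geq0$, and then $\sum_i\xi_i=0$, we obtain
\[
\dot W=\sum_i f(U_i)\dot U_i\ \geq\ \sum_i f(U_i)\xi_i=\sum_i v_i\xi_i=s\,Q_{\bz}(\bv).
\]
When $W=\rho$, the $U_i$ sum to zero and are not all zero, so they are not all equal. Hence $\bv\neq0$ and $\dot W>0$, which proves the claim.

Consider an interior solution starting in $X$. By (\ref{eq:split}) and the choice of $\varepsilon$, $x_4\to0$, so $x_4\leq\kappa$ from some time $t_0$ on. Let $P_n=P(t_0+n\tau)$. If $P_n\leq\kappa$, then $P_{n+1}\geq P_n$ by lemma \ref{lem:boundary}. Otherwise $P_{n+1}\geq\kappa e^{-D\tau}$. Therefore $P(t)\geq e^{-D\tau}\min(P_0,\kappa e^{-D\tau})$ for all $t\geq t_0$, and $x_1x_2x_3=s^3P$ is bounded away from zero.
\end{proof}

\section{Discussion}
\label{sec:disc}

The shape of game (\ref{eq:game}) and the use of a periodic opponent come from Viossat (2011); oscillating environments also appear in Mertikopoulos and Viossat (2022). What we change is the order of the choices. Viossat fixes the payoffs and then looks for an opponent who approximates a square wave well enough (his appendix B.1), with a six-phase schedule when there is a speed factor (his appendix B.2). We fix the opponent and solve for the safe payoff. The sign of $c-m$ then comes from the classical characterization of convex functions by their means over intervals (Hardy, Littlewood and P\'olya, 1952, chapter III), of which lemma \ref{lem:line} is the usual proof.

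Making selection neutral loses nothing. If $c$ is moved slightly towards $m$, the domination persists and $x_T/x_B$ stays periodic, while $x_M/x_T$ is multiplied by a fixed factor in each period. This factor exceeds $1$ if $\sigma=-1$ and is below $1$ if $\sigma=+1$. We thus recover the limits $x_M\to1$ and $x_M\to0$ of Viossat's examples.

For single-population dynamics, the earlier arguments rest on the stability of a heteroclinic cycle joining three mixed rest points in case (a). In case (b), they rest on a Taylor expansion and on known results about Rock-Paper-Scissors games. Here lemma \ref{lem:boundary} handles the boundary in both cases, one supporting line replaces convexity on an interval, and $W$ replaces the Taylor expansion. The resulting extension of (b) to all increasing, nonconcave Lipschitz functions seems to be new. We have not revisited the complements in Viossat (2011) on iterated domination, large background fitness and single-population dynamics in discrete time.

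\begin{thebibliography}{99}
\small
\bibitem{Akin} Akin, E. (1980), ``Domination or equilibrium'', \emph{Math. Biosci.} \textbf{50}, 239--250.

\bibitem{BvN} Brown, G.W. and J. von Neumann (1950), ``Solutions of games by differential equations'', \emph{Ann. of Math. Stud.} \textbf{24}, 73--79.

\bibitem{CS} Cabrales, A. and J. Sobel (1992), ``On the limit points of discrete selection dynamics'', \emph{J. Econ. Theory} \textbf{57}, 407--420.

\bibitem{HLP} Hardy, G.H., J.E. Littlewood and G. P\'olya (1952), \emph{Inequalities}, 2nd edition, Cambridge University Press.

\bibitem{HSa} Hofbauer, J. and W.H. Sandholm (2009), ``Stable games and their dynamics'', \emph{J. Econ. Theory} \textbf{144}, 1665--1693.

\bibitem{HSi} Hofbauer, J. and K. Sigmund (1998), \emph{Evolutionary Games and Population Dynamics}, Cambridge University Press.

\bibitem{HW} Hofbauer, J. and J.W. Weibull (1996), ``Evolutionary selection against dominated strategies'', \emph{J. Econ. Theory} \textbf{71}, 558--573.

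\bibitem{MV} Mertikopoulos, P. and Y. Viossat (2022), ``Survival of dominated strategies under imitation dynamics'', arXiv:2209.08416.

\bibitem{Nachbar} Nachbar, J. (1990), ``\,`Evolutionary' selection dynamics in games: convergence and limit properties'', \emph{Int. J. Game Theory} \textbf{19}, 59--89.

\bibitem{SZ} Samuelson, L. and J. Zhang (1992), ``Evolutionary stability in asymmetric games'', \emph{J. Econ. Theory} \textbf{57}, 363--391.

\bibitem{V11} Viossat, Y. (2011), ``Deterministic monotone dynamics and dominated strategies'', arXiv:1110.6246.

\bibitem{V15} Viossat, Y. (2015), ``Evolutionary dynamics and dominated strategies'', \emph{Econ. Theory Bull.} \textbf{3}, 91--113.
\end{thebibliography}
\end{document}
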